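# What the Marginal Productivity Index Policy Loses in Restless Bandits with Small Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the marginal productivity index (MPI) policy for restless bandits with setup costs switches as often as it should. We fix the numbers of projects and servers, let rewards move in small steps that approximate one-dimensional diffusions, and let setup costs vanish more slowly than the cube of the step. Policies are compared by their regret relative to free switching. For action-independent dynamics we find the exact limiting ratio of the MPI policy's regret to the least possible regret. For identical projects it is $2^{5/3}/3\approx1.058$, and it falls to $1$ if the index is computed from half the setup cost. The same constant is the exact worst case for heterogeneous projects with a common setup cost. For unequal costs we find the worst case and the minimax recalibration of the index. We also find the factor that replaces one half for two identical random walks with action-dependent speeds, and in a symmetric model with many projects.

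**Keywords.** restless bandits, setup costs, index policies, hysteresis, regret

## 1 Introduction

A *restless bandit problem with setup costs* asks how $M$ servers should be shared over time among projects $k\in\{1,\dots,K\}$, where $1\le M<K$. In period $t$, project $k$ occupies state $X_k(t)$ and is either worked on ($a_k(t)=1$) or rested ($a_k(t)=0$). Its state can change in both cases. Work earns a state-dependent reward, and a setup cost falls due whenever $a_k(t-1)=0$ and $a_k(t)=1$. A *policy* $\pi$ is nonanticipative and satisfies

$$\sum_k a_k(t)=M,\qquad t\ge0.$$

Its value is its expected net reward, discounted by a factor $\beta$. Its *regret* $R(\pi)$ is the optimal value with free setups minus the value of $\pi$. Thus $R^*\triangleq\inf_\pi R(\pi)$ is the unavoidable cost of setups.

Niño-Mora [1], building on Gittins [2] and Whittle [3], proposed to rank such projects by a *marginal productivity index (MPI)* $\nu_k(a^-,x)$, which depends on the previous action $a^-$ as well as the state. The *MPI policy* works on the $M$ projects of largest current index. We break ties in favor of incumbents, and then by label.

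The gap $\nu_k(1,x)-\nu_k(0,x)$ is the device by which this policy curbs switching. It is computed against a constant wage, that is, against a rival that never moves and needs no setup. The actual rival moves and has a gap of its own. *Do the two gaps add up to the right amount of hysteresis?*

For small setup costs they generally do not, and we compute the resulting loss. With identical projects whose dynamics do not depend on the action, the MPI policy waits for a lead that is too large by the factor $2^{1/3}$. Its regret ratio tends to $2^{5/3}/3$ for all $K$ and $M$, and halving the setup cost in the index computation makes it asymptotically optimal. Theorem 3 gives the ratio for heterogeneous projects, with sharp worst-case bounds. Theorems 4 and 5 show how the correction changes with action-dependent speeds and with many projects.

For nonrestless projects, Banks and Sundaram [4] showed that no index is optimal under switching costs. The MPI then reduces to the index of Asawa and Teneketzis [5], studied numerically in [6]. For restless projects, Guha, Munagala and Shi [7] obtained a 2-approximation in reward for monotone bandits with switching costs, using a different index. Optimality results in the line of Weber and Weiss [8] let $K\to\infty$. We know of no earlier evaluation of the MPI policy's regret ratio for fixed $K$.

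Cube-root hysteresis for a single project goes back to Dixit [9]. Reducing a small-cost problem to a local Brownian one is also an established idea; see Soner and Touzi [10] and Cai, Rosenbaum and Tankov [11]. We use it to derive the benchmark $R^*$. Our contribution is the comparison of the index with that benchmark. Indexability is proved directly for our models, without the results announced in [1].

## 2 The MPI under small setup costs

### 2.1 The model

We consider instances parametrized by a step size $h\to0$, with

$$\beta=1-h^2,\qquad \delta=\delta(h)\to0,\qquad h/\delta\to0.$$

Working on project $k$ earns $h^2X_k(t)$, and setting it up costs $\delta^3d_k$, with $d_k>0$ fixed. The initial states are deterministic and converge, and $a(-1)$ is any feasible action vector. We call a function *smooth* if it and all its derivatives are bounded. Constants $C$ may change from line to line. Sections 2–4 make the following assumption.

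**(A)** The $X_k$ are independent Markov chains on countable sets $N_k\subset\mathbb R$, unaffected by actions. The increment $\xi$ from state $x$ satisfies, uniformly in $x$,

$$|\xi|\le Ch,\qquad \mathbb E\xi=h^2(\mu_k(x)+o(1)),\qquad \mathbb E\xi^2=h^2(v_k(x)+o(1)),$$

where $\mu_k,v_k$ are fixed smooth functions and $\inf v_k>0$.

An example, when $v_k\le1$, is the birth–death chain on $h\mathbb Z$ that steps by $\pm h$ with probabilities $(v_k\pm h\mu_k)/2$. Finite state spaces are covered at the end of Section 4.

### 2.2 Indexability and the index gap

Consider one project in isolation, with setup cost $\varepsilon=\delta^3d$, and charge a wage $h^2\nu$ per period of work. The project is *indexable*, with MPI $\nu(a,x)$, if in each augmented state $(a,x)$ working is optimal exactly when $\nu\le\nu(a,x)$ and resting is optimal exactly when $\nu\ge\nu(a,x)$.

We will use the profile $\zeta_0$ given by $\zeta_0(u)\triangleq(3u-u^3)/4$ on $[-1,1]$, and by $\pm\frac12$ for $\pm u\ge1$.

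**Theorem 1.** *Under (A), the project is indexable, and uniformly in $x$,*

$$\nu(a,x)=x+(2a-1)\,\delta\, b(x)+o(\delta),\qquad b(x)\triangleq\big(\tfrac34v(x)d\big)^{1/3}. \tag{1}$$

*Proof.* Let $J(a,x)$ be the optimal value and $P$ the transition operator. As is usual in two-mode switching [12], we pass to $z_\nu\triangleq J(1,\cdot)-J(0,\cdot)$. The Bellman equations give

$$z_\nu=[\Delta_\nu]_0^\varepsilon,\qquad \Delta_\nu(x)\triangleq h^2(x-\nu)+\beta Pz_\nu(x), \tag{2}$$

where $[\cdot]_0^\varepsilon$ is projection onto $[0,\varepsilon]$. The advantage of working in state $(a,x)$ is $\Delta_\nu(x)-(1-a)\varepsilon$.

The fixed-point map in (2) is a monotone contraction, continuous and nonincreasing in $\nu$. Hence $\Delta_\nu(x)$ decreases continuously and strictly from $+\infty$ to $-\infty$. This proves indexability.

To locate the index, fix $\eta\in(0,1)$ and put $\psi\triangleq1-(1+\eta)(\frac12-\zeta_0)$. This function rises from $-\eta$ to $1$. It vanishes at $-1+c_\eta$, where $c_\eta>0$ and $c_\eta\to0$ as $\eta\to0$. Write $b=b(\nu)$ and

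$$u\triangleq\frac{x-\nu}{\delta b}-3\eta,\qquad \underline z(x)\triangleq\varepsilon\,\psi(u)^+.$$

We claim that for small $h$, uniformly in $\nu$,

$$h^2(x-\nu)+\beta P\underline z(x)\ge\underline z(x)\quad\text{whenever }\psi(u)>0. \tag{3}$$

If $u\ge2$, then $P\underline z=\underline z=\varepsilon$ and $x-\nu\ge\varepsilon$, so (3) holds.

Otherwise $-1+c_\eta<u<2$, and one step changes $u$ by $o(1)$. We have $\psi''(u')\ge-\frac32(1+\eta)u'$ for almost every $u'>-1$. Taylor's formula and $3v(\nu)d/(4b^2)=b$ give

$$\varepsilon(P\psi-\psi)\ge-h^2\delta b\,\big((1+\eta)u+o(1)\big).$$

The left side of (3) therefore exceeds the right by at least $h^2\delta b\,(3\eta-\eta u+o(1))>0$.

By (3), $\underline z$ is a subsolution of (2), so $z_\nu\ge\underline z$. Thus $\Delta_\nu(x)>0$ when $u>-1+c_\eta$, and $\Delta_\nu(x)\ge\varepsilon$ when $u\ge1$. Since $\eta$ is arbitrary and $b$ is Lipschitz, we obtain both lower bounds in (1).

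Finally, $\varepsilon-z_\nu$ solves (2) for the chain $-X$ at wage $-\nu-\varepsilon$. That chain therefore has index $-\nu(1-a,x)-\varepsilon$ at $(a,-x)$. Its lower bounds are the upper bounds in (1). ∎

## 3 Band policies

### 3.1 Occupation of near-ties

For a pair $k\ne l$, write

$$Y_{kl}\triangleq\frac{X_k-X_l}{\delta},\qquad V\triangleq v_k(x_k)+v_l(x_l),\qquad D\triangleq d_k+d_l.$$

We drop pair subscripts when no confusion can arise. For a process $F$, put

$$\langle F\rangle\triangleq h^2\,\mathbb E\sum_{t\ge0}\beta^tF(t),\qquad \dot F(t)\triangleq F(t)-F(t-1).$$

We use two standard facts. First, under (A) the process $X(\lfloor t/h^2\rfloor)$ converges weakly to the diffusion $\bar X$ with generator $\mathcal A\triangleq\sum_m(\mu_m\partial_m+\frac12v_m\partial_m^2)$ [13, Ch. 7, Thm. 4.1]. Second, each $\bar X_m(t)$, $t>0$, has a positive continuous density $p_m(t,\cdot)\le C(1+t^{-1/2})$. This follows from [14, Chs. 1–2] and, for $t>1$, the Chapman–Kolmogorov equation.

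Define a finite measure on the hyperplane $\{x_k=x_l\}$ by

$$\Lambda_{kl}(dx)\triangleq\Big(\int_0^\infty e^{-t}\prod_mp_m(t,x_m)\,dt\Big)\prod_{m\ne l}dx_m.$$

It gives no mass to ties with a third coordinate.

**Lemma 1.** *If $f(x,y)$ is bounded, continuous and zero for large $|y|$, then*

$$\delta^{-1}\langle f(X,Y_{kl})\rangle\to\iint f(x,y)\,dy\,\Lambda_{kl}(dx).$$

*Proof.* Let $\mathcal A_hF(x)\triangleq h^{-2}\mathbb E_x[F(X(1))-F(x)]$. Summation by parts and Taylor's formula give

$$\beta\langle\mathcal A_hF\rangle=\langle F\rangle-F(X(0)), \tag{4}$$

$$|\mathcal A_hF-\mathcal AF|\le o(1)(\|F\|_1+\|F\|_2)+Ch\|F\|_3. \tag{5}$$

Here $\|F\|_j$ bounds the derivatives of order $j$ on an $O(h)$-neighborhood of the point.

First take $F=(\delta^2+(x_k-x_l)^2)^{1/2}$. By (5), $\mathcal A_hF\ge c\,\delta^{-1}(1+Y^2)^{-3/2}-C$ for some $c>0$. Since $\langle F\rangle=O(1)$, (4) yields

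$$\langle\mathbf 1\{|Y|\le L\}\rangle=O(\delta)\quad\text{for each fixed }L. \tag{6}$$

Next let $\phi\in C_c^\infty(\mathbb R)$, and let $\chi$ be smooth. We may assume that $\chi$ vanishes for $|x_k-x_l|\ge1$. Put

$$\Phi(y)\triangleq\int(y-u)^+\phi(u)\,du,\qquad F_\delta(x)\triangleq\chi(x)\,\delta\,\Phi\big((x_k-x_l)/\delta\big).$$

Then $\mathcal AF_\delta=\delta^{-1}\frac V2\chi\,\phi(Y)+G_\delta$. The functions $F_\delta$ converge uniformly. The functions $G_\delta$ are uniformly bounded, and converge uniformly away from the hyperplane to a function continuous there. The error in (5) has $\langle\cdot\rangle$-average $o(1)$, by (6).

Apply (4) to $F_\delta$, and apply Itô's formula to $e^{-t}F_\delta(\bar X(t))$. By weak convergence, and because $\bar X$ spends no time on the hyperplane, the quantities

$$\delta^{-1}\big\langle\tfrac V2\chi\,\phi(Y)\big\rangle\quad\text{and}\quad\delta^{-1}\mathbb E\int_0^\infty e^{-t}\big(\tfrac V2\chi\big)(\bar X)\,\phi\Big(\frac{\bar X_k-\bar X_l}\delta\Big)dt$$

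have the same limit. By dominated convergence, the second tends to $\int\phi\,dy\int\frac V2\chi\,d\Lambda_{kl}$.

Replacing $\chi$ by $2\chi/V$ proves the lemma for products $\chi\phi$. These determine vague convergence, and $\chi=1$ gives convergence of total masses. Weak convergence follows. ∎

**Lemma 2.** *Let $Z(x,y)$ be smooth, with $Z_y=0$ for large $|y|$. Uniformly over adapted processes $s(t)\in[0,1]$,*

$$\delta^3\,\mathbb E\sum_{t\ge0}\beta^t\dot s(t)\,Z(X(t),Y(t))=-\delta\big\langle s\tfrac V2Z_{yy}\big\rangle+o(\delta^2).$$

*Proof.* Writing $Z_t=Z(X(t),Y(t))$, the sum equals $-s(-1)Z_0+\sum_t\beta^ts(t)(Z_t-\beta Z_{t+1})$. By (5), the conditional mean of $Z_t-\beta Z_{t+1}$ is

$$h^2\Big(-\delta^{-2}\tfrac V2Z_{yy}+O(1)+o(\delta^{-2})\mathbf 1\{|Y|\le C\}\Big).$$

Now use (6). ∎

### 3.2 Regret of a band policy

Let $B_{kl}=B_{lk}$ be smooth functions on $\mathbb R^K$ with positive infimum. A family of policies *has band $B$* if, for some deterministic $\eta=o(1)$ and all $t\ge0$:

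- **(B1)** If $a_k(t)=0$ and $a_l(t)=1$, then $Y_{kl}(t)\le B_{kl}(X(t))+\eta$.
- **(B2)** The vector $a(t)$ arises from $a(t-1)$ by swaps, each starting some $k$ and stopping some $l$ with $Y_{kl}(t)\ge B_{kl}(X(t))-\eta$.

Every band is realized by some policy: keep swapping while (B1) fails with $\eta=0$. This terminates, since each swap increases $\sum_m a_mX_m$.

Let $\Omega_{kl}$ be the open set on which $M-1$ other coordinates exceed both $x_k$ and $x_l$, and the remaining $K-M-1$ lie below both. These sets are disjoint for distinct unordered pairs, and $\Lambda_{kl}(\Omega_{kl})>0$. Define

$$B_{kl}^*\triangleq\big(\tfrac34VD\big)^{1/3},\qquad \Gamma(\rho)\triangleq\frac{\rho^3+2}{3\rho}.$$

The function $\Gamma$ is convex on $(0,\infty)$, with minimum $\Gamma(1)=1$.

**Theorem 2.** *Under (A), policies with band $B$ satisfy*

$$\frac{R(\pi)}{\delta^2}\to\frac12\sum_{k<l}\int_{\Omega_{kl}}(B^*_{kl})^2\,\Gamma(B_{kl}/B_{kl}^*)\,d\Lambda_{kl}. \tag{7}$$

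*Moreover, $R^*/\delta^2$ tends to the same expression with $B=B^*$.*

*Proof.* Let $T(x)$ be the sum of the $M$ largest coordinates of $x$. Since $|\sum_t\beta^t\dot a_m(t)|\le1$, every policy satisfies $R(\pi)=\mathbb E\sum_t\beta^tc(t)+O(\delta^3)$, where

$$c(t)\triangleq h^2\Big(T(X)-\sum_ma_mX_m\Big)+\frac{\delta^3}2\sum_md_m|\dot a_m|.$$

We call the two terms the *shortfall* and the *switching charge*. For $k<l$, fix $\chi_{kl}\in C_c^\infty(\Omega_{kl})$ with values in $[0,1]$.

*Step 1: a lower bound for every policy.* Fix a pair, and put $s\triangleq(d_ka_k+d_l(1-a_l))/D$. On $\Omega_{kl}$, take $\lambda\triangleq(d_lx_k+d_kx_l)/D$. Then

$$T(x)-\sum_ma_mx_m=\sum_m\big(\mathbf 1\{m\text{ is among the top }M\}-a_m\big)(x_m-\lambda).$$

All summands are nonnegative, and those for $k$ and $l$ add up to $\delta(Y^+-sY)$. The switching charge is at least $\delta^3D|\dot s|/2$, and hence at least $\delta^3\dot s\,z$ whenever $|z|\le D/2$.

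Take $z(x,y)\triangleq D\zeta(y/B^*(x))$, where $\zeta$ is a mollification of $\zeta_0$. Lemma 2, with $Z=\chi z$, gives

$$\mathbb E\sum_t\beta^t\chi\,c(t)\ge\delta\Big\langle\chi\big[Y^+-\big(Y+\tfrac V2z_{yy}\big)^+\big]\Big\rangle+o(\delta^2).$$

The integral of the bracket over $y$ is

$$(B^*)^2\int\big[u^+-\big(u+\tfrac23\zeta''(u)\big)^+\big]du.$$

As $\zeta''\to\zeta_0''=-\frac32u\mathbf 1\{|u|<1\}$ in $L^1$, this tends to $(B^*)^2/2$. Apply Lemma 1, sum over pairs, and let $\chi_{kl}\uparrow\mathbf 1_{\Omega_{kl}}$. This proves the lower bound on $R^*$. The upper bound will follow from (7).

*Step 2: a band policy on the support of $\chi_{kl}$.* Let $t\ge1$ and $X(t)\in\operatorname{supp}\chi_{kl}$, with $h$ small. By (B1), at times $t-1$ and $t$ the $M-1$ high projects are active and the low ones are passive. So exactly one of $k,l$ is active, and $s=a_k$.

By (B2) at time $t$ and (B1) at time $t-1$, a switch $\dot s=\pm1$ occurs only at $Y=\pm B+o(1)$. Put $L\triangleq1+\max_{k,l}\sup B_{kl}$. Choose a smooth $z$, vanishing for large $|y|$, such that

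$$z(x,y)=\Big(\frac D{2B}+\frac{B^2}{3V}\Big)y-\frac{y^3}{3V}\qquad\text{for }|y|\le L.$$

Then $z(x,\pm B)=\pm D/2$, so the switching charge is $(1+o(1))\delta^3\dot s\,z$. The switching charge at time $0$ is $O(\delta^3)$. Lemma 2 and (6) give

$$\mathbb E\sum_t\beta^t\chi\,c(t)=\delta\Big\langle\chi\big[Y^+-s\big(Y+\tfrac V2z_{yy}\big)\big]\Big\rangle+o(\delta^2).$$

For $|Y|\le L$ the coefficient of $s$ vanishes. For $|Y|>L$, (B1) gives $s=\mathbf 1\{Y>0\}$. The bracket thus equals $-\mathbf 1\{Y>0\}\frac V2z_{yy}$, which is continuous and does not involve the actions. Its integral over $y$ is

$$\frac V2z_y(x,0)=\frac{VD}{4B}+\frac{B^2}6=\frac12(B^*)^2\,\Gamma(B/B^*).$$

By Lemma 1, this pair contributes $\delta^2$ times its term in (7), weighted by $\chi_{kl}$, up to $o(\delta^2)$.

*Step 3: the remaining states.* Put $\omega\triangleq1-\sum_{k<l}\chi_{kl}$ and $s_{kl}\triangleq(1-a_k)a_l$. Let $\phi$ be smooth and nondecreasing, with $\phi(y)=0$ for $y\le0$ and $\phi(y)=1$ for $y\ge\frac12\min_{k,l}\inf B_{kl}$.

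At a fixed state, each swap in (B2) lowers $\sum_{k\ne l}s_{kl}\phi(Y_{kl})$ by at least $1$. Indeed, the swapped pair's term drops from $1$ to $0$, and the contribution of each third project cannot increase. So the switching charge is at most $-C\delta^3\sum_{k\ne l}\dot s_{kl}\,\phi(Y_{kl})$.

By (B1), the shortfall is at most $h^2\delta L\sum_{k\ne l}s_{kl}\mathbf 1\{|Y_{kl}|\le L\}$. Applying Lemma 2 with $Z=\omega\phi$, we obtain

$$\mathbb E\sum_t\beta^t\omega\,c(t)\le C\delta\sum_{k\ne l}\big\langle\omega\,s_{kl}\mathbf 1\{|Y_{kl}|\le L\}\big\rangle+o(\delta^2), \tag{8}$$

with $C$ independent of the $\chi_{kl}$.

For $\tau\ge0$, let $E_\tau$ be the closed set on which the projects other than $k,l$ can be split into $M-1$ with $x_m\ge x_k-\tau$ and the rest with $x_m\le x_l+\tau$. By (B1), $s_{kl}=1$ implies $X\in E_{L\delta}$. Also, $E_\tau\downarrow E_0$ as $\tau\downarrow0$, and $E_0$ agrees with $\Omega_{kl}$ up to a $\Lambda_{kl}$-null set.

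Lemma 1 and the portmanteau theorem now bound the upper limit of $\delta^{-2}$ times (8) by

$$C\sum_{k<l}\int_{\Omega_{kl}}(1-\chi_{kl})\,d\Lambda_{kl}.$$

Letting $\chi_{kl}\uparrow\mathbf 1_{\Omega_{kl}}$ proves (7). ∎

## 4 Regret of the MPI policy

Let $\pi(\tilde d)$ be the index policy in which project $k$'s MPI is computed from a *surrogate* setup cost $\delta^3\tilde d_k$, with $\tilde d_k>0$ fixed. The true costs are still paid. Write $\pi_\theta$ for the case $\tilde d=\theta d$, so that $\pi_1$ is the MPI policy. A *recalibration* is a rule that chooses $\tilde d_k$ from project $k$'s own data $(\mu_k,v_k,d_k)$.

We now come to the main result.

**Theorem 3.** *Under (A), $R(\pi(\tilde d))/R^*$ converges to the average of $\Gamma(\rho_{kl})$ under the weights $(B^*_{kl})^2d\Lambda_{kl}$ on the sets $\Omega_{kl}$, $k<l$, where*

$$\rho_{kl}\triangleq\frac{(v_k\tilde d_k)^{1/3}+(v_l\tilde d_l)^{1/3}}{\big((v_k+v_l)(d_k+d_l)\big)^{1/3}}. \tag{9}$$

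*This limit has the following properties.*

*(a) If all projects have the same variance function and setup cost, the limit for $\pi_\theta$ is $\Gamma((2\theta)^{1/3})$. In particular,*

$$\frac{R(\pi_1)}{R^*}\to\frac{2^{5/3}}3,\qquad\frac{R(\pi_{1/2})}{R^*}\to1.$$

*(b) Over all instances with $d_k\in[1,\kappa]$, the supremum of the limit for $\pi_1$ is*

$$\max\Big\{\frac{2^{5/3}}3,\ \frac{2\kappa+3}{3(1+\kappa)^{2/3}}\Big\}.$$

*(c) Over the same instances, the smallest supremum that a recalibration can achieve is $\Gamma(\rho_*)$, where*

$$r\triangleq(2+2\kappa)^{1/3},\qquad\rho_*^3\triangleq\frac2{r(r+1)}.$$

*It is achieved by $\tilde d_k=\rho_*^3(d_k+\kappa)$.*

*Proof.* If $k$ is not selected and $l$ is, then $\nu_k(0,X_k)\le\nu_l(1,X_l)$. If $k$ starts while $l$ stops, then $\nu_k(0,X_k)\ge\nu_l(1,X_l)$. By Theorem 1, the policy therefore has band

$$B_{kl}=\big(\tfrac34v_k\tilde d_k\big)^{1/3}+\big(\tfrac34v_l\tilde d_l\big)^{1/3}=\rho_{kl}B_{kl}^*.$$

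Theorem 2 gives the limit. In case (a), $v_k(x_k)=v_l(x_l)$ on the support of $\Lambda_{kl}$, so $\rho_{kl}^3=2\theta$.

For (b) and (c), superadditivity of the cube and Hölder's inequality give

$$\frac{\min(\tilde d_k,\tilde d_l)}{d_k+d_l}\le\rho_{kl}^3\le\frac{2(\tilde d_k+\tilde d_l)}{d_k+d_l}. \tag{10}$$

With $\tilde d=d$, this places $\rho_{kl}^3$ in $[1/(1+\kappa),2]$. Convexity of $\Gamma$ gives the upper bound in (b).

For sharpness, take driftless projects $\mathsf P$ and $\mathsf Q$ with constant data $(v,d)=(1,1)$ and $(\tau,\kappa)$. The two-project instance $\mathsf{PP}$ has $\rho^3=2$. The instance $\mathsf{PQ}$ has $\rho^3\to1/(1+\kappa)$ as $\tau\to0$.

For the rule in (c), (10) gives $\rho_*\le\rho_{kl}\le r\rho_*$. A direct calculation shows that $\Gamma(\rho_*)=\Gamma(r\rho_*)$, which proves the upper bound.

Conversely, take any recalibration with finite supremum. The instance $\mathsf{QQ}$ forces $\tilde d_{\mathsf Q}$ to stay bounded as $\tau\to0$. Hence $\rho_{\mathsf{PQ}}$ tends to $\rho\triangleq(\tilde d_{\mathsf P}/(1+\kappa))^{1/3}$, while $\rho_{\mathsf{PP}}=r\rho$. Since $\rho_*<1<r\rho_*$, we have $\max\{\Gamma(\rho),\Gamma(r\rho)\}\ge\Gamma(\rho_*)$. ∎

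With a common setup cost, the MPI's worst case is $1.0583$ and the best recalibration's is $1.0537$, to four decimals. For large $\kappa$, the two worst cases grow like $\kappa^{1/3}$ and $\kappa^{2/9}$. Part (c) concerns recalibrated MPIs and makes no claim about arbitrary index functions.

*Finite state spaces.* Suppose the $N_k$ are locally finite, and cancel all jumps that leave $[-1/h,1/h]$. Theorem 3 remains true for these finite projects.

Indeed, the proof of Theorem 1 uses the moment conditions only within $O(\delta)$ of the wage, so (1) still holds for $|x|\le1/(2h)$. Let $\tau$ be the first time some project leaves that range. For small $c>0$, $\beta^t\cosh(cX_k(t))$ is a supermartingale up to $\tau$, so $\mathbb E\beta^\tau\le Ce^{-c/(2h)}$. Regret accrued after $\tau$ is therefore $o(\delta^2)$ in either model. Before $\tau$, the chains agree and the index policy satisfies (B1) and (B2).

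Adding $1/h$ to all reward rates makes them nonnegative and shifts all indices equally. For $M=1$, idling is then useless, so the result also applies under the constraint $\sum_ka_k(t)\le1$ of [1].

## 5 Two settings with a different correction

### 5.1 Action-dependent speeds

Consider two identical dual-speed projects, in the sense of [15], and one server. Each lives on $h\mathbb Z$. Under action $a$ it steps by $\pm h$ with probability $\sigma_a^2/2$ each, where $0<\sigma_0,\sigma_1\le1$. Rewards, setup costs and scaling are as in Section 2.1.

**Theorem 4.** *These projects are indexable, and*

$$\frac{R(\pi_\theta)}{R^*}\to\Gamma\big((\theta/\theta^*)^{1/3}\big),\qquad\theta^*\triangleq\frac{\sigma_0^2+\sigma_1^2}{4\sigma_0\sigma_1}.$$

Thus the MPI policy is asymptotically optimal exactly when $\sigma_1/\sigma_0=2\pm\sqrt3$. Its limiting ratio grows without bound as $\sigma_0\to0$ with $\sigma_1$ fixed, that is, as the projects approach nonrestless ones.

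*Proof.* *Step 1: indexability.* Let $\varepsilon=\delta^3\theta d$. With $J$ as before, put

$$\Delta_\nu\triangleq h^2(x-\nu)+\beta P^1J(1,\cdot)-\beta P^0J(0,\cdot).$$

Again $J(1,\cdot)-J(0,\cdot)=[\Delta_\nu]_0^\varepsilon$. An optimal policy works in $(0,x)$ on $S^0\triangleq\{\Delta_\nu\ge\varepsilon\}$, and in $(1,x)$ on $S^1\triangleq\{\Delta_\nu\ge0\}$.

Let $g_a(x)\in[0,1]$ be this policy's discounted work, multiplied by $h^2$, from $(a,x)$. Since $J$ is convex in $\nu$, for almost every $\nu$ the derivative $-\partial_\nu\Delta_\nu$ equals the marginal workload

$$w\triangleq h^2+\beta P^1g_1-\beta P^0g_0.$$

Write $\nabla^2$ for the second difference, and put $m_a\triangleq2h^2/(\beta\sigma_a^2)$. Then

$$\nabla^2g_1=-m_1(1-g_1)\ \text{ on }S^1,\qquad\nabla^2g_0=m_0g_0\ \text{ off }S^0.$$

So $W\triangleq g_1-g_0$ is bounded, concave on the intervals of $S^1\setminus S^0$, and zero elsewhere. Hence $W\ge0$.

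At a zero of $W$, write $g=g_0=g_1$ and $e\triangleq m_0g+m_1(1-g)>0$, and note that $\nabla^2W\ge0$. There is no such zero in $S^1\setminus S^0$, since it would have $\nabla^2W=-e$. Thus $w=W>0$ on that set. Elsewhere,

$$w=\tfrac12\beta\sigma_0^2(e+\nabla^2W)\ \text{ on }S^0,\qquad w=\tfrac12\beta\sigma_1^2(e+\nabla^2W)\ \text{ off }S^1.$$

It follows that $\Delta_\nu$ is strictly decreasing in $\nu$. Its range is $\mathbb R$, because $J\to0$ as $\nu\to\infty$ and $J-(x-\nu)$ stays bounded as $\nu\to-\infty$. So the project is indexable. Translation invariance gives $\nu(a,x)=x+c_a$, with $c_0<c_1$.

*Step 2: the gap.* Take $\nu=c_1$, and let $n$ be the first lattice point with $n\ge c_1-c_0$. Define $\gamma_a>0$ by $2(\cosh\gamma_ah-1)=m_a$, so that $\gamma_a\to\sqrt2/\sigma_a$. Since $J$ has at most linear growth,

$$J(0,x)=Ae^{\gamma_0x}\quad(x\le n),\qquad J(1,x)=x-\nu+A'e^{-\gamma_1x}\quad(x\ge-h).$$

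Let $F$ be the second expression minus the first, as a function on $\mathbb R$. Then $F(-h)=F(0)=0$ and $F(n-h)<F(n)=\varepsilon$. The Bellman inequality for resting at $(0,n)$ gives $J(0,n+h)\le Ae^{\gamma_0(n+h)}$, so $F(n+h)\le\varepsilon$.

Hence $G\triangleq F'$ vanishes at some $p\in(-h,0)$ and some $q\in(n-h,n+h)$. It also satisfies

$$G''+(\gamma_1-\gamma_0)G'-\gamma_0\gamma_1G=-\gamma_0\gamma_1.$$

By the maximum principle, $G>0$ on $(p,q)$, and $G$ dominates the solution with zero boundary values on any subinterval. Thus $\int_0^{n-h}G<\varepsilon$ forces $n\to0$.

The equation then gives $G=\frac12\gamma_0\gamma_1(x-p)(q-x)+O(n^3)$ on $[0,n]$. Integrating,

$$\varepsilon=\tfrac1{12}\gamma_0\gamma_1n^3+O(hn^2+n^4).$$

As $h^3=o(\varepsilon)$, we conclude that $(c_1-c_0)^3\sim6\sigma_0\sigma_1\varepsilon$.

*Step 3: the two-project problem.* Under any policy, $X_1+X_2$ is a martingale. The increment of $X_1-X_2$ is independent of the past and is distributed as one active step plus one independent passive step. So $\mathbb E\max(X_1,X_2)$ does not depend on the policy.

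Minimizing regret is therefore a Markov decision problem in $X_1-X_2$ and the incumbent. It is the same problem as for two action-independent walks with variances $\sigma_0^2$ and $\sigma_1^2$. There, $(B^*)^3=\frac32(\sigma_0^2+\sigma_1^2)d$, and $\pi_\theta$ has band $B$ with $B^3=6\sigma_0\sigma_1\theta d$. Theorem 2 completes the proof. ∎

### 5.2 Many projects

Let $K=2M$, with a common setup cost. Each project is a walk on $h(\mathbb Z+\frac12)$ that steps by $\pm h$ with probability $\frac14$ each, under either action. Half the projects start active at $h/2$, and half start passive at $-h/2$.

**Theorem 5.** *In this model,*

$$\lim_{M\to\infty}\lim_{h\to0}\frac{R(\pi_\theta)}{R^*}=\Gamma\big((2\theta)^{1/3}\big),\qquad\lim_{h\to0}\lim_{M\to\infty}\frac{R(\pi_\theta)}{R^*}=\Gamma\big(\theta^{1/3}\big).$$

*Proof.* The first limit is Theorem 3(a). For the second, fix $h$. The surrogate MPI has the form $x+c_a$. Put $H\triangleq(c_1-c_0)/2$, and consider the single-project rule that starts when $x>H$ and stops when $x<-H$.

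The active states of this rule form an initial segment of the priority order of $\pi_\theta$. By the symmetry $(a,x)\mapsto(1-a,-x)$, they have probability exactly $\frac12$ at every time, starting from the pooled initial law.

Selecting the top half is a continuous operation on empirical distributions. By induction on $t$ and the law of large numbers, the empirical law of augmented states and actions under $\pi_\theta$ converges to their law under this rule. Dominated convergence gives

$$\frac{R(\pi_\theta)}K\to r_\theta\triangleq\mathbb E\sum_t\beta^t\big[h^2(X^+-aX)+\delta^3d\,(\dot a)^+\big].$$

For $\theta=1$, the rule is optimal at wage $(c_0+c_1)/2$ and meets the capacity constraint in expectation. Lagrangian relaxation at that wage therefore shows that $R^*/K\to r_1$.

Finally, $X$ is the difference of two independent walks with steps $\pm h/2$. Up to $O(\delta^3)$, $r_\theta$ is thus the regret of a band policy for two projects with variances $\frac14$ and setup costs $\delta^3d/2$, averaged over the two initial states. By Theorem 1, its band is $(\frac38\theta d)^{1/3}=\theta^{1/3}B^*$. Theorem 2 gives $r_\theta/r_1\to\Gamma(\theta^{1/3})$. ∎

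No single $\theta$ is therefore right in both orders of limits. The full setup cost is right when the population is large enough to act as a constant wage, and half the cost is right when switching is a contest between two projects. We leave open the intermediate regime, action-dependent dynamics with $K\ge3$, and setup delays.

## References

1. Niño-Mora, J.: Marginal productivity index policies for scheduling restless bandits with switching penalties. In: Algorithms for Optimization with Incomplete Information. Dagstuhl Seminar Proceedings 05031 (2005)
2. Gittins, J.C.: Bandit processes and dynamic allocation indices. J. Roy. Statist. Soc. Ser. B **41** (1979) 148–177
3. Whittle, P.: Restless bandits: Activity allocation in a changing world. J. Appl. Probab. **25A** (1988) 287–298
4. Banks, J.S., Sundaram, R.K.: Switching costs and the Gittins index. Econometrica **62** (1994) 687–694
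5. Asawa, M., Teneketzis, D.: Multi-armed bandits with switching penalties. IEEE Trans. Automat. Control **41** (1996) 328–348
6. Niño-Mora, J.: A faster index algorithm and a computational study for bandits with switching costs. INFORMS J. Comput. **20** (2008) 255–269
7. Guha, S., Munagala, K., Shi, P.: Approximation algorithms for restless bandit problems. J. ACM **58** (2010); arXiv:0711.3861
8. Weber, R.R., Weiss, G.: On an index policy for restless bandits. J. Appl. Probab. **27** (1990) 637–648
9. Dixit, A.: Analytical approximations in models of hysteresis. Rev. Econom. Stud. **58** (1991) 141–151
10. Soner, H.M., Touzi, N.: Homogenization and asymptotics for small transaction costs. SIAM J. Control Optim. **51** (2013) 2893–2921
11. Cai, J., Rosenbaum, M., Tankov, P.: Asymptotic lower bounds for optimal tracking: a linear programming approach. Ann. Appl. Probab. **27** (2017) 2455–2514
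12. Hamadène, S., Jeanblanc, M.: On the starting and stopping problem: application in reversible investments. Math. Oper. Res. **32** (2007) 182–192
13. Ethier, S.N., Kurtz, T.G.: Markov Processes: Characterization and Convergence. Wiley (1986)
14. Friedman, A.: Partial Differential Equations of Parabolic Type. Prentice-Hall (1964)
15. Glazebrook, K.D., Niño-Mora, J., Ansell, P.S.: Index policies for a class of discounted restless bandits. Adv. in Appl. Probab. **34** (2002) 754–774
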